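\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\co}{\mathrm{co}}
\newcommand{\nt}{\mathrm{nt}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\eps}{\varepsilon}

\title{Generalizing complier effects under logistic selection on compliance type: Minimax rates and the value of a pilot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Huang (2025) estimate the complier average causal effect in a target population (T-CACE) at the root-$n$ rate, under assumptions that exclude a fixed effect of study participation on compliance. We determine the cost of allowing one. We add an intercept for each latent compliance type to their logistic selection model, and assume that the effect among compliers transports given covariates. Suppose that assignment is randomized, the dimension is fixed, data and coefficients are bounded, and compliance follows a multinomial logit. Suppose also that the covariate law dominates a multiple of a product measure with at least four values per coordinate, or six under two-sided noncompliance. Then the T-CACE is identified with only covariates from the target, although the target intent-to-treat effect is not. Its minimax error is of order $n^{-1/6}$ under one-sided noncompliance and $n^{-1/10}$ under two-sided noncompliance, where $n$ is the smaller sample size. A pilot that records take-up for $m\le n$ target units changes these rates to $m^{-1/3}n^{-1/6}$ and $m^{-2/5}n^{-1/10}$. A reweighted Wald estimator attains them without fitting a compliance model. We also find the sharp order of the cost of misspecifying the logit, and show that the numbers four and six cannot be lowered.
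\end{abstract}

\section{Introduction}

People who volunteer for an experiment may accept treatment more readily than people who do not. Chen and Huang (2025) name this as a central difficulty in generalizing the complier average causal effect to a target population. They identify the target effect (T-CACE) as a ratio of two reweighted contrasts, and prove root-$n$ asymptotic normality when selection is logistic in the covariates. They also stress that their exchangeability conditions rule out a fixed effect of participation on compliance. Any gap in take-up between the two populations has to be explained by the covariates.

We ask how much of their result survives when the fixed effect is allowed. We enlarge their selection model by giving each of the $k$ compliance types its own intercept. Here $k=2$ under one-sided noncompliance and $k=3$ under two-sided noncompliance, so only one or two parameters are added. In general, neither the numerator nor the denominator of their ratio then transports.

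We work with a randomized instrument, bounded data and coefficients, a fixed number of covariates, and complier effects that transport given those covariates. If compliance is multinomial logit and the covariates are rich enough (at least $2k$ values each, in the sense of Assumption~\ref{a:cov}), the T-CACE remains identified. The root-$n$ rate does not survive. With $n$ study units, $N$ target units, and take-up recorded for $m<\min(n,N)$ of the latter, we prove that the minimax error is of order
\begin{equation}\label{eq:headline}
\frac1{\sqrt{m+1}}\left(\sqrt{\frac{m+1}{\min(n,N)}}+\delta\right)^{1/(2k-1)},
\end{equation}
where $\delta\in[0,1]$ bounds the misspecification of the logit. The same lower bound applies to the length of every uniformly valid confidence interval, at a law under which the two populations are identical. The hardest cases have covariates that predict compliance weakly. Under an exact logit, the root-$n$ rate returns when they predict it strongly or not at all.

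Section~\ref{s:back} sets up the model and reviews earlier work. Section~\ref{s:id} treats identification, and Section~\ref{s:est} gives the lower bound and an estimator that attains it. Section~\ref{s:prac} discusses pilots, coarse covariates and other link functions. Section~\ref{s:con} concludes. All proofs are in the Supplementary Materials.

\subsection{Motivating Example: Two canvassing studies that look alike}\label{s:ex}

The canvassing experiment of Kalla and Broockman (2020), as analyzed by Chen and Huang, has 1,079 respondents and a first stage of $0.67$. Consider a stylized version with that many independent units and no always-takers. There is one covariate $X$, uniform on $[-1,1]$ in the target, and the effect among compliers at $X=x$ is $x$. In the study, a voter complies with probability $2e^x/(1+2e^x)$, which averages about two thirds.

In Scenario A the two populations are identical, and the T-CACE is about $0.11$. In Scenario B the odds of belonging to the target are proportional to $e^{x/3}$ for compliers and to $4e^{x/3}$ for never-takers. About one third of the target now complies, and the T-CACE is about $0.21$.

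In Scenario B, selection on $X$ and selection on type have nearly opposite effects on the covariate distribution. Every level-$0.05$ test of A against B has power below $0.23$, even with unlimited target covariates (\S\ref{p:ex}). Our lower bound extends this cancellation and takes it to the highest order that the model permits.

\section{Background}\label{s:back}

Let $P$ and $Q$ be the laws of a unit in the study and target populations. A unit has covariates $X\in[-1,1]^d$, a compliance type $G$, and potential outcomes $Y(0),Y(1)\in[0,1]$, indexed by treatment received. Given an assignment $Z\in\{0,1\}$, a never-taker ($\nt$) receives $D=0$, a complier ($\co$) receives $D=Z$, and an always-taker ($\at$) receives $D=1$. The observed outcome is $Y=Y(D)$. This notation builds in monotonicity and the exclusion restriction (Angrist, Imbens and Rubin, 1996). Always-takers are absent when $k=2$. The estimands are
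\[
\tau=\E_Q[Y(1)-Y(0)\mid G=\co],\qquad \tau_{\mathrm{ITT}}=Q(G=\co)\,\tau .
\]

We observe $(X,Z,D,Y)$ for $n\ge1$ i.i.d.\ study units and $X$ for $N\ge1$ independent i.i.d.\ target units. For the first $m\in\{0,\dots,N\}$ target units, called the \emph{pilot}, we also observe $(Z,D)$. No target outcomes are observed.

Fix $B\ge3$, $\lambda\in(0,1/2]$, and a product probability measure $\nu=\nu_1\otimes\dots\otimes\nu_d$ on $[-1,1]^d$ whose factors each have at least two support points. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,B,\lambda,\nu$ and may change between lines.

\begin{assumption}[Randomized Instrument]\label{a:iv}
In the study and the pilot, $Z$ is independent of $(G,Y(0),Y(1))$ given $X$, and equals one with known probability $e(X)\in[\lambda,1-\lambda]$.
\end{assumption}

\begin{assumption}[Logistic Selection on Compliance Type]\label{a:sel}
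For some $\theta^*=(\beta^*,\gamma^*)$ in $\Theta=[-B,B]^{d+k}$,
\[
\frac{dQ_{X,G}}{dP_{X,G}}(x,g)=\exp(\beta^{*\top}x+\gamma^*_g).
\]
The function $\Delta(x)=\E[Y(1)-Y(0)\mid X=x,G=\co]$ is the same under $P$ and $Q$.
\end{assumption}

By Bayes' rule, the display says that membership in the study follows a logistic regression on $X$ and $G$. If the $\gamma_g^*$ are equal, Assumptions 1--6 of Chen and Huang hold. Otherwise the log odds between types differ across the two populations by constants, which are the fixed effects that they exclude.

\begin{assumption}[Approximately Logit Compliance]\label{a:com}
For a given $\delta\in[0,1]$, the probabilities $\pi_g(x)=P(G=g\mid X=x)$ satisfy
\[
\pi_g(x)\propto\exp\{a_g+\alpha_g^\top x+\rho_g(x)\},\qquad |a_g|\le B,\quad\|\alpha_g\|_\infty\le B,\quad\sup_x|\rho_g(x)|\le\delta .
\]
\end{assumption}

When $\delta=0$, this is the multinomial logit that Chen and Huang use in their simulations. Their theory needs no compliance model, so our model does not contain theirs. The number
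\[
h=\max_{g,l}\|\alpha_g-\alpha_l\|_2
\]
measures how strongly the covariates predict compliance.

\begin{assumption}[Covariate Support]\label{a:cov}
The unknown covariate law satisfies $P_X\ge\lambda\nu$.
\end{assumption}

We call the covariates \emph{rich} if every $\nu_j$ has at least $2k$ support points. This covers densities bounded below on the cube, as well as discrete scales with enough levels. Let $\cM(\delta)$ be the set of laws satisfying Assumptions~\ref{a:iv}--\ref{a:cov}, and let $\cM(0;h)$ be the subset with $\delta=0$ and a given $h$.

The closest causal work deals with a gap in compliance either by observing it or by excluding it. Rudolph and van der Laan (2017) observe assignment and take-up throughout the target sample. Clark et al.\ (2024) assume that outcomes transport within types, much as we do, but also that type is independent of participation given $X$. Dependence of missingness on latent type goes back to Frangakis and Rubin (1999); see Nguyen, Carlson and Stuart (2023). In that literature, take-up is recorded for the units whose outcomes are missing.

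Statistically, the closest model is the exponential tilt of Maity et al.\ (2023), with $G$ as the class label. They allow a separate slope for each class, which can defeat identification through label switching. They obtain identification from covariate regions that contain a single class, and a nearly parametric rate from a strong convexity assumption. Our model has no such regions, and we make no curvature assumption. Identification from functional form under nonignorable selection is also studied by Miao, Ding and Geng (2016). Rotnitzky et al.\ (2000) show that singular information can slow likelihood estimators to rates such as $n^{-1/6}$.

The exponent $1/(4k-2)$ is the minimax exponent for a $k$-component mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020). We borrow moment matching and polynomial interpolation from that work. Its theorems do not apply directly, because here the base measure is unknown and competing mixtures must have supports that are translates of one another. To our knowledge, the minimax rate for the T-CACE in this model is new, as is its dependence on $m$, $h$ and $\delta$.

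\section{Identifying the T-CACE under a Fixed Effect}\label{s:id}

Following Abadie (2003), define
\[
\kappa_{\nt}=\frac{Z(1-D)}{e(X)},\qquad\kappa_{\at}=\frac{(1-Z)D}{1-e(X)},\qquad\kappa_{\co}=1-\kappa_{\nt}-\kappa_{\at}.
\]
Then $\E[\kappa_g\mid X,G]=\mathbf 1\{G=g\}$, so the study identifies each $\pi_g$. Summing Assumption~\ref{a:sel} over types shows that $\theta^*$ solves
\begin{equation}\label{eq:marg}
\frac{dQ_X}{dP_X}(x)=e^{\beta^\top x}\sum_g\pi_g(x)e^{\gamma_g}.
\end{equation}
Let $\mu_{yz}(x)$ and $\mu_{dz}(x)$ be the study means of $Y$ and $D$ given $Z=z$ and $X=x$. Put
\begin{equation}\label{eq:tau}
\tau(\beta)=\frac{\E_P[e^{\beta^\top X}\{\mu_{y1}(X)-\mu_{y0}(X)\}]}{\E_P[e^{\beta^\top X}\{\mu_{d1}(X)-\mu_{d0}(X)\}]}
=\frac{\E_P[e^{\beta^\top X}\pi_{\co}(X)\Delta(X)]}{\E_P[e^{\beta^\top X}\pi_{\co}(X)]}.
\end{equation}
The covariate law of target compliers is proportional to $e^{\beta^{*\top}x}\pi_{\co}(x)\,dP_X(x)$. Hence $\tau=\tau(\beta^*)$. The correct weight is only the first factor in \eqref{eq:marg}, whereas the usual generalization weight is the whole product. The problem is to separate the two factors.

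\begin{theorem}[Identification without a Pilot]\label{t:id}
Suppose that the covariates are rich and $m=0$.
\begin{enumerate}
\item[(a)] In $\cM(0)$, every solution $(\beta,\gamma)\in\Theta$ of \eqref{eq:marg} has $\beta=\beta^*$. The T-CACE is therefore identified.
\item[(b)] Two laws in $\cM(\delta)$ with the same observed-data distribution have T-CACEs within $C\delta^{1/(2k-1)}$ of each other. For some such pair, the difference is at least $c\delta^{1/(2k-1)}$.
\item[(c)] There are two laws in $\cM(0)$ with the same observed-data distribution and different values of $\tau_{\mathrm{ITT}}$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{p:id}. For the idea behind (a), multiply \eqref{eq:marg} by the denominator of the logit. The right side becomes the Laplace transform of a positive measure on the points $\alpha_g+\beta$. The fixed effects change the masses, while $\beta$ translates the points. No finite set equals a nontrivial translate of itself.

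\section{Estimating the T-CACE}\label{s:est}

Write
\[
\eps=\min(n,N)^{-1/2},\qquad t=\max\{\eps,(m+1)^{-1/2}\},
\]
and define the global and local rates
\[
R(\delta)=t\left(\frac\eps t+\delta\right)^{1/(2k-1)},\qquad
L(h)=\eps+\min\left\{ht,\ \frac{\eps}{h^{2k-2}}\right\},
\]
where the minimum is zero at $h=0$.

\subsection{Lower Bound}

\begin{theorem}[Lower Bound for All Estimators and Intervals]\label{t:low}
For all sample sizes and all $\delta,h\in[0,1]$, every estimator $\tilde\tau$ satisfies
\[
\sup_{\cM(\delta)}\E|\tilde\tau-\tau|\ge cR(\delta),\qquad
\sup_{\cM(0;h)}\E|\tilde\tau-\tau|\ge cL(h).
\]
If an interval covers $\tau$ with probability at least $3/4$ throughout one of these classes, its expected length obeys the corresponding bound at some law in the class with $P=Q$.
\end{theorem}

The proof is in \S\ref{p:low}. In every law that it uses, outcomes are binary and study participants comply at least as often as target units with the same covariates. Knowing the direction of the fixed effect therefore does not improve the rate.

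\subsection{An Estimator That Attains the Bound}\label{s:up}

We keep the weighted estimator of Chen and Huang and change how its slope is fitted. Let $\hat\tau_w(\beta)$ be the between-arm difference of normalized weighted means of $Y$, divided by the same difference for $D$. The weights are $e^{\beta^\top X}/e(X)$ for $Z=1$ and $e^{\beta^\top X}/\{1-e(X)\}$ for $Z=0$. We clip the ratio to $[-1,1]$ and set it to zero if it is undefined.

We fit $\beta$ by kernel mean matching (Huang et al., 2007). Let $\Phi(x)=(x^\iota/\sqrt{\iota!})_{\iota\in\mathbb N_0^d}\in\ell^2$, so that $\langle\Phi(x),\Phi(x')\rangle=e^{x^\top x'}$. Write $\mathbb P_n$, $\mathbb Q_N$ and $\mathbb Q_m$ for averages over the study, the target sample and the pilot. Define
\begin{align*}
\hat A(\theta)&=\mathbb P_n\Big[\Phi(X)\sum_g\kappa_ge^{\beta^\top X+\gamma_g}\Big]-\mathbb Q_N[\Phi(X)],\\
\hat V(\theta)&=\Big(\mathbb P_n\big[(1,X)\kappa_ge^{\beta^\top X+\gamma_g}\big]-\mathbb Q_m[(1,X)\kappa_g]\Big)_g,
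\end{align*}
with $\hat V=0$ if $m=0$. The squared norm of $\hat A$ is a finite double sum. Let $\hat\theta=(\hat\beta,\hat\gamma)$ be a measurable minimizer over $\Theta$ of
\[
\hat J(\theta)=\|\hat A(\theta)\|/\eps+\|\hat V(\theta)\|/t,
\]
and set $\hat\tau=\hat\tau_w(\hat\beta)$.

For a confidence level $1-\omega\in(0,1)$, let $w_\omega=C_0/\omega$, where $C_0$ is the constant in Lemma~\ref{l:noise}. Take the smallest closed interval containing $\hat\tau$ and every $\hat\tau_w(\beta)$ with $\hat J(\beta,\gamma)\le w_\omega$ for some $\gamma$. Widen it by $w_\omega\eps$ on each side, and call the result $\hat I$.

\begin{theorem}[Matching Upper Bound]\label{t:up}
Suppose that Assumptions~\ref{a:iv}--\ref{a:cov} hold and the covariates are rich. With $\eta=\eps+\delta t$,
\begin{equation}\label{eq:up}
\E|\hat\tau-\tau|\le C\left(\eta+\min\left\{ht,\ \frac{\eta}{h^{2k-2}}\right\}\right).
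\end{equation}
The interval $\hat I$ has coverage at least $1-\omega$, and its expected length obeys \eqref{eq:up} with $C/\omega$ in place of $C$. Consequently, the minimax error is of order $R(\delta)$ over $\cM(\delta)$ and of order $L(h)$ over $\cM(0;h)$, for all $\delta,h\in[0,1]$.
\end{theorem}

The proof is in \S\ref{p:up}, and Table~\ref{tab} lists the main cases. Neither $\hat\tau$ nor $\hat I$ uses $h$ or $\delta$, and neither fits the logit. A single interval is thus valid on all of $\cM(1)$ and has length of optimal order on each of the smaller classes.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
& One-sided ($k=2$) & Two-sided ($k=3$)\\\midrule
No pilot, exact logit & $n^{-1/6}$ & $n^{-1/10}$\\
Pilot of size $1\le m\le n$, exact logit & $m^{-1/3}n^{-1/6}$ & $m^{-2/5}n^{-1/10}$\\
Added term under misspecification & $(m+1)^{-1/2}\delta^{1/3}$ & $(m+1)^{-1/2}\delta^{1/5}$\\\bottomrule
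\end{tabular}
\caption{Order of the minimax error for the T-CACE with rich covariates and $N\ge n$.}\label{tab}
\end{table}

The local rate $L(h)$ is not monotone. At $h=0$, the second factor in \eqref{eq:marg} is constant, so the fixed effect does no harm. At $h$ of order one, that factor is curved enough to be distinguished from an exponential. The peak occurs at $h$ of order $(\eps/t)^{1/(2k-1)}$, where the factor distorts the slope but its curvature cannot be detected.

\section{Practical Considerations}\label{s:prac}

\subsection{Using Compliance Information from the Target}

Chen and Huang propose dividing the reweighted intent-to-treat estimate by the take-up rate observed in the target. Under a fixed effect this can introduce bias. Take $k=2$, $h=\delta=0$, a constant $e$, and the true weights $dQ_X/dP_X$. Type is then independent of $X$ in both populations, so the numerator converges to $P(G=\co)\tau$. The proposed ratio converges to
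\[
\tau\,P(G=\co)/Q(G=\co),
\]
while their original estimator, which ignores the pilot, converges to $\tau$. This does not contradict their consistency theorem, which assumes that the conditional intent-to-treat effect transports. In our model the pilot should instead be used to correct the weights.

\begin{proposition}[Minimax Rate for the Target ITT]\label{t:itt}
For every $\delta\in[0,1]$, the minimax absolute error for $\tau_{\mathrm{ITT}}$ over $\cM(\delta)$ is of order $t$.
\end{proposition}

Thus, with rich covariates, an exact logit and $m=o(\min(n,N))$, the complier effect can be generalized at a strictly faster rate than the intent-to-treat effect.

\subsection{Covariates with Few Levels}

\begin{proposition}[The Threshold $2k$ Is Sharp]\label{t:coarse}
Suppose that some $\nu_j$ has fewer than $2k$ support points. For every $\delta\in[0,1]$, the minimax absolute error for $\tau$ over $\cM(\delta)$ is of order $t$, and $\hat\tau$ attains it. If $m=0$, there are two laws in $\cM(0)$ with the same observed-data distribution and different T-CACEs.
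\end{proposition}

A single binary covariate, such as past turnout, is therefore enough to make a pilot necessary in the worst case.

\subsection{Other Compliance Models}

Under one-sided noncompliance, replacing the logit by a probit or another smooth link does not improve the exponent.

\begin{proposition}[Lower Bound for Smooth Links]\label{t:link}
Let $k=2$, and let $F:\mathbb R\to(0,1)$ be three times continuously differentiable with $F'>0$. Replace Assumption~\ref{a:com} by $\pi_{\co}(x)=F(a+\alpha^\top x)$ with $|a|,\|\alpha\|_\infty\le B$, where $B$ is large enough in terms of $F$. The minimax absolute error for $\tau$ is at least $c\,t^{2/3}\eps^{1/3}$, where $c$ also depends on $F$.
\end{proposition}

The three propositions are proved in \S\ref{p:prac}.

\section{Conclusion}\label{s:con}

With logit compliance and rich covariates, the identification result of Chen and Huang extends to logistic selection on compliance type. Their root-$n$ rate does not extend uniformly. Expression \eqref{eq:headline} gives the loss up to constants, and shows how much a pilot without outcomes recovers. Without a pilot, identification rests on functional form and is fragile: an error $\delta$ in the compliance model can move the answer by order $\delta^{1/3}$ or $\delta^{1/5}$.

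Two directions remain open. First, bounded coefficients keep the complier share away from zero, and our constants depend on the dimension. We do not treat weak instruments or many covariates. Second, our procedures are designed to establish rates. The criterion is not convex and the interval uses a conservative constant, so applied work would need a sharper calibration.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{J. Econometrics} 113.
\item Angrist, J., Imbens, G. and Rubin, D. (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.} 91.
\item Chen, Z. and Huang, M. (2025). Generalizing causal effects with noncompliance: Application to deep canvassing experiments. arXiv:2506.00149.
\item Clark, J., Rott, K., Hodges, J. and Huling, J. (2024). Transportability of principal causal effects. arXiv:2405.04419.
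\item Frangakis, C. and Rubin, D. (1999). Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. \emph{Biometrika} 86.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.
\item Huang, J., Smola, A., Gretton, A., Borgwardt, K. and Sch\"olkopf, B. (2007). Correcting sample selection bias by unlabeled data. \emph{Adv. Neural Inf. Process. Syst.} 19.
\item Kalla, J. and Broockman, D. (2020). Reducing exclusionary attitudes through interpersonal conversation: Evidence from three field experiments. \emph{Amer. Polit. Sci. Rev.} 114.
\item Maity, S., Yurochkin, M., Banerjee, M. and Sun, Y. (2023). Understanding new tasks through the lens of training data via exponential tilting. \emph{ICLR}. arXiv:2205.13577.
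\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111.
\item Nguyen, T., Carlson, M. and Stuart, E. (2023). Identification of complier and noncomplier average causal effects in the presence of latent missing-at-random (LMAR) outcomes. arXiv:2312.11136.
\item Rotnitzky, A., Cox, D., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6.
\item Rudolph, K. and van der Laan, M. (2017). Robust estimation of encouragement design intervention effects transported across sites. \emph{J. R. Stat. Soc. B} 79.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\end{list}}

\newpage
\appendix
\section*{\centering Supplementary Materials}

\section{Proofs in Section~\ref{s:id}}

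\subsection{Three Lemmas}

\begin{lemma}[Exponential Sums]\label{l:exp}
Suppose that the covariates are rich. Let $H=\sum_{i=1}^{2k}b_i\Phi(\xi_i)$ with $b_i\in\mathbb R$ and $\xi_i\in[-2B,2B]^d$, and let $f(x)=\langle H,\Phi(x)\rangle=\sum_ib_ie^{\xi_i^\top x}$. Then $\|H\|^2\le C\int f^2d\nu$.
\end{lemma}

\begin{proof}
For $y\in[-2B,2B]^{2k}$, let $E_y$ be the space of real solutions of $\prod_{i=1}^{2k}(\partial-y_i)\phi=0$ on $\mathbb R$. Parametrize it by the initial values $v=(\phi(0),\dots,\phi^{(2k-1)}(0))$. The companion matrix of the equation is bounded, so $|\phi^{(r)}(0)|\le C^r\|v\|$. Hence $\sum_r\phi^{(r)}(0)^2/r!\le C\|v\|^2$.

A nonzero $\phi\in E_y$ has at most $2k-1$ real zeros. This follows by induction from Rolle's theorem and the identity $(\partial-y_i)\phi=e^{y_ix}(e^{-y_ix}\phi)'$. Therefore $\int\phi^2d\nu_j>0$ when $\|v\|=1$. The integral is continuous in $(y,v)$, so compactness bounds it below by $c$. We obtain
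\[
\sum_{r\ge0}\frac{\phi^{(r)}(0)^2}{r!}\le C\int\phi^2d\nu_j\qquad(\phi\in E_y).
\]
Now $f\in E_{y^{1}}\otimes\dots\otimes E_{y^{d}}$, where $y^{j}$ lists the $j$th coordinates of the $\xi_i$. The forms $\|H\|^2=\sum_\iota(\partial^\iota f(0))^2/\iota!$ and $\int f^2d\nu$ are the tensor products of the two sides of the display. Diagonalizing the two forms simultaneously in each factor proves the claim with constant $C^d$.
\end{proof}

\begin{lemma}[Detecting a Translation]\label{l:shift}
Let $k\in\{2,3\}$. Suppose that the $k$ points $\xi_g$ have diameter $h$, that all $\xi_g$ and $\xi_g+u$ lie in $[-2B,2B]^d$, and that $b_g,b_g'\ge e^{-2B}$. Then $H=\sum_gb_g'\Phi(\xi_g+u)-\sum_gb_g\Phi(\xi_g)$ satisfies
\[
\|u\|(\|u\|+h)^{2k-2}\le C\|H\|.
\]
\end{lemma}

\begin{proof}
For a polynomial $p(\xi)=\sum_\iota p_\iota\xi^\iota$ of degree at most $2k-1$ with coefficients bounded by a constant,
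\begin{equation}\label{eq:poly}
\Big|\sum_gb_g'p(\xi_g+u)-\sum_gb_gp(\xi_g)\Big|=\Big|\sum_\iota p_\iota\sqrt{\iota!}\,H_\iota\Big|\le C\|H\|.
\end{equation}
Assume $u\ne0$, and put $v=u/\|u\|$ and $z^*=\max_gv^\top\xi_g$. Let $p(\xi)=\prod_av^\top(\xi-a)$, where $a$ runs, with multiplicity, over those of the $2k$ points that satisfy $v^\top a\le z^*$. One translated point has projection $z^*+\|u\|$, so $\deg p\le2k-1$. At that point $p\ge\|u\|^{\deg p}\ge c\|u\|^{2k-1}$, because $\|u\|$ is bounded. Moreover, $p$ vanishes at every $\xi_g$ and is nonnegative at every $\xi_g+u$. By \eqref{eq:poly}, $\|u\|^{2k-1}\le C\|H\|$. This settles the case $\|u\|\ge h/4$.

Suppose that $\|u\|<h/4$. Since $k\le3$, one endpoint of a diameter, say $\xi_0$, is at distance at least $h/2$ from each other point. Let $v_g=(\xi_0-\xi_g)/\|\xi_0-\xi_g\|$ and
\[
p(\xi)=v^\top(\xi-\xi_0)\prod_{g\ne0}v_g^\top(\xi-\xi_g)\cdot v_g^\top(\xi-\xi_g-u).
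\]
This polynomial vanishes at all $2k$ points except $\xi_0+u$, where it is at least $\|u\|(h^2/8)^{k-1}$. Apply \eqref{eq:poly} again.
\end{proof}

Put $\ell_g(x)=\beta^\top x+\gamma_g$, and let $\ell_g^*$ be its value at $\theta^*$. The population counterparts of $\hat A$ and $\hat V$ are
\[
A(\theta)=\E_P\Big[\Phi(X)\sum_g\pi_g(e^{\ell_g}-e^{\ell_g^*})\Big],\qquad
V(\theta)=\Big(\E_P\big[(1,X)\pi_g(e^{\ell_g}-e^{\ell_g^*})\big]\Big)_g .
\]
Assumption~\ref{a:com} implies $\pi_g\ge c$.

\begin{lemma}[Stability]\label{l:stab}
For a law in $\cM(\delta)$ and $\theta\in\Theta$, put $u=\beta-\beta^*$. Then
\begin{equation}\label{eq:s1}
\|\theta-\theta^*\|\le C\|V(\theta)\|.
\end{equation}
If the covariates are rich, then also
\begin{align}
\|u\|&\le C\{\|A(\theta)\|+(h+\delta)\|\theta-\theta^*\|\},\label{eq:s2}\\
\|u\|(\|u\|+h)^{2k-2}&\le C\{\|A(\theta)\|+\delta\|\theta-\theta^*\|\}.\label{eq:s3}
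\end{align}
\end{lemma}

\begin{proof}
The inner product of the $g$th block of $V(\theta)$ with $(\gamma_g-\gamma_g^*,u)$ is
\[
\E_P[\pi_g(\ell_g-\ell_g^*)(e^{\ell_g}-e^{\ell_g^*})]\ge c\int(\ell_g-\ell_g^*)^2d\nu\ge c\|(\gamma_g-\gamma_g^*,u)\|^2 .
\]
The last step holds because the coordinates are independent and nondegenerate under $\nu$. Cauchy--Schwarz gives \eqref{eq:s1}.

Next, let $\pi_g^\circ(x)=e^{a_g+\alpha_g^{\circ\top}x}/T(x)$ be an exact logit with normalizer $T$, such that $\|\alpha_g^\circ\|_\infty\le B$ and $|\pi_g-\pi_g^\circ|\le\zeta$. Define
\[
H=\sum_ge^{a_g+\gamma_g}\Phi(\alpha_g^\circ+\beta)-\sum_ge^{a_g+\gamma_g^*}\Phi(\alpha_g^\circ+\beta^*),\qquad f(x)=\langle H,\Phi(x)\rangle .
\]
Replacing $\pi_g$ by $\pi_g^\circ$ in $A(\theta)$ gives $\E_P[\Phi f/T]$, and changes it by at most $C\zeta\|\theta-\theta^*\|$ in norm. By Lemma~\ref{l:exp},
\[
\langle H,\E_P[\Phi f/T]\rangle=\E_P[f^2/T]\ge c\|H\|^2 .
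\]
Therefore $\|H\|\le C\{\|A(\theta)\|+\zeta\|\theta-\theta^*\|\}$.

The softmax map is Lipschitz and is unchanged by a common shift of its arguments. We may thus take $\alpha_g^\circ=0$ and $\zeta=C(h+\delta)$. Then \eqref{eq:poly} with $p(\xi)=u^\top(\xi-\beta^*)/\|u\|$ gives $\|u\|\le C\|H\|$, which proves \eqref{eq:s2}. We may also take $\alpha_g^\circ=\alpha_g$ and $\zeta=C\delta$. Then Lemma~\ref{l:shift} proves \eqref{eq:s3}.
\end{proof}

\subsection{Theorem~\ref{t:id} (Identification without a Pilot)}\label{p:id}

\begin{proof}
A solution of \eqref{eq:marg} has $A(\theta)=0$. Since $\Theta$ is bounded, \eqref{eq:s3} gives $\|\beta-\beta^*\|\le C\delta^{1/(2k-1)}$. This proves (a).

Observationally equivalent laws share equation \eqref{eq:marg} and the function \eqref{eq:tau}. That function is Lipschitz, because its gradient is the covariance of $X$ and $\Delta(X)$ under a tilted law. This proves the upper bound in (b). The pair that attains it is constructed in Step 4 of \S\ref{p:low}. The pair for (c) is constructed in \S\ref{p:itt}.
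\end{proof}

\section{Proofs in Section~\ref{s:est}}

\subsection{A Two-Point Construction}

We use Le Cam's method. Suppose that two laws have estimands that differ by $b$, and that the Kullback--Leibler divergence between their observed samples is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator then has risk at least $3b/8$ under one of the laws. An interval with coverage $3/4$ under both contains both values with probability at least $1/4$ under either law. Its expected length is therefore at least $b/4$.

Let $\mathbf e_1$ be the first coordinate vector.

\begin{lemma}\label{l:pair}
Let $\pi_g\ge c$ be type probabilities. Let $0\le u\le s\le1/2$, and let $\chi_g>0$ satisfy $|\log\chi_g|\le\min(2,Cs)$. Suppose that
\[
r(x)=e^{ux_1}\sum_g\pi_g(x)\chi_g
\]
satisfies $|r-1|\le\zeta\le1/4$ on the support of $\nu$. Then there are laws $\Pi_0,\Pi_1$ that satisfy Assumptions~\ref{a:iv}, \ref{a:sel} and \ref{a:cov} and have these $\pi_g$, such that $P=Q$ under $\Pi_0$ and
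\[
\mathrm{KL}\le C(\zeta^2/\eps^2+ms^2),\qquad \tau(\Pi_1)-\tau(\Pi_0)\ge cu-C\zeta\,\mathbf 1\{n<N\}.
\]
\end{lemma}

\begin{proof}
Throughout, let $Y(0)=0$ and let $Y(1)$ be Bernoulli with mean $(1+X_1)/2$ given $(X,G)$. Under $\Pi_0$, take $P_X=\nu$ and $\theta^*=0$. Under $\Pi_1$, take $\beta^*=u\mathbf e_1$, and let $\gamma_g^*$ be $\log\chi_g$ plus the constant that makes $Q$ a probability law. Choose $P_X$ as follows.
\begin{itemize}
\item If $N\le n$, take $P_X=\nu$. Then $Q_X\propto r\nu$.
\item If $n<N$, take $P_X\propto r^{-1}\nu$. Then $Q_X=\nu$.
\end{itemize}
In both cases $P_X\ge\frac35\nu$, and the normalizing constant is at most $\log(4/3)$ in absolute value. The three assumptions hold.

Outside the pilot, only the smaller of the two samples has a different law under $\Pi_1$, and it differs only through the law of $X$. The likelihood ratio for one such unit is $1+O(\zeta)$, so these units contribute at most $C\zeta^2/\eps^2$. For a pilot unit, the likelihood ratio of $(X,G)$ is $e^{ux_1}\chi_g$ divided by $r$ or by $\int r\,d\nu$. This is $1+O(s)$. Even if $G$ were revealed, the pilot would contribute at most $Cms^2$.

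Under $\Pi_1$, target compliers have covariate law proportional to $e^{ux_1}\pi_{\co}\,dP_X$. Under the law proportional to $e^{vx_1}\pi_{\co}\,d\nu$, the mean of $X_1$ has derivative $\mathrm{Var}(X_1)\ge c$ for $v\in[0,1]$. This gives the term $cu$. When $n<N$, the additional factor $r^{-1}$ changes that mean by at most $C\zeta$.
\end{proof}

\subsection{Theorem~\ref{t:low} (Lower Bound for All Estimators and Intervals)}\label{p:low}

\begin{proof}
Number the types $0,\dots,k-1$, with never-takers first and compliers last. Put $\sigma=h/(k-1)$ and $\alpha_g=g\sigma\mathbf e_1$, so that the slopes have diameter $h$. Below, $c_1\le1/2$ is a sufficiently small constant. Every pair contains a law with $P=Q$, so the statement about intervals is proved along with the statement about estimators.

\emph{Step 1: the term $\eps$.} Take $a_g=0$ and $\rho_g=0$. If $N\le n$, apply Lemma~\ref{l:pair} with $\chi_g=1$ and $u=s=c_1\eps$. Here $\zeta\le Cu$ and $m\le N$, so the divergence is at most $1/8$ and the separation is at least $c\eps$. If $n<N$, take $P=Q$, $P_X=\nu$ and $Y(0)=0$, and let $Y(1)$ be Bernoulli with mean $1/2$ or $1/2+c_1n^{-1/2}$. Both cases give the lower bound $c\eps$ in $\cM(0;h)$.

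If $t=\eps$, both $R(\delta)$ and $L(h)$ are of order $\eps$, and we are done. Assume from now on that $t=(m+1)^{-1/2}$.

\emph{Step 2: two mixtures on translated supports.} For $s\in(0,1/2]$, define
\[
b_g^\pm=\prod_{l\ne g}\frac1{(g-l)(g-l\pm s)},\qquad\chi_g=b_g^+/b_g^- .
\]
For $k\in\{2,3\}$, direct evaluation gives $b_g^\pm\in[2/15,2]$, $\chi_g\in[1/5,5]$ and $|\log\chi_g|\le Cs$. Compliers have the smallest $\chi_g$.

The divided difference on the $2k$ nodes $\{g,g+s\}$ puts weight $b_g^+/s$ on $g+s$ and weight $-b_g^-/s$ on $g$. Apply it to $y\mapsto e^{yz}$, and write $D_g(z)=b_g^+e^{(g+s)z}-b_g^-e^{gz}$. By the mean value theorem for divided differences, for some $y\in[0,k]$,
\begin{equation}\label{eq:dd}
\sum_gD_g(z)=\frac{s\,z^{2k-1}e^{yz}}{(2k-1)!}.
\end{equation}
Take $a_g=\log b_g^-$, $u=s\sigma$ and $z=\sigma x_1$. For any choice of $\rho_g$, the function $r$ of Lemma~\ref{l:pair} satisfies
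\begin{equation}\label{eq:r}
r(x)-1=\frac{\sum_ge^{\rho_g(x)}D_g(z)}{\sum_gb_g^-e^{gz+\rho_g(x)}}.
\end{equation}

\emph{Step 3: exact logit.} With $\rho_g=0$, \eqref{eq:dd} and \eqref{eq:r} allow $\zeta=Csh^{2k-1}$. There is thus a constant $h_0\in(0,1]$ such that, for $0<h\le h_0$, Lemma~\ref{l:pair} applies and gives separation at least $csh$. Choose
\[
s=c_1\min\{t,\ \eps h^{-(2k-1)}\}.
\]
The divergence is at most $Cc_1^2\le1/8$, and the separation is at least $c\min\{ht,\eps h^{-(2k-2)}\}$. Together with Step 1, this proves the bound $cL(h)$. For $h=0$ or $h>h_0$, Step 1 suffices. The choice $h=h_0(\eps/t)^{1/(2k-1)}$ gives the bound $cR(0)$ in $\cM(0)\subseteq\cM(\delta)$.

\emph{Step 4: misspecification.} Since $\chi_0\ge(1+s)/(1-s)\ge e^{2s}$, for $|z|\le1$ we have
\[
D_0(z)=b_0^-(\chi_0e^{sz}-1)\ge s/8 .
\]
Take $\rho_g=0$ for $g\ne0$ and
\[
\rho_0(x)=\log\Big\{1-\frac{\sum_gD_g(z)}{D_0(z)}\Big\}.
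\]
By \eqref{eq:dd}, the fraction is at most $Ch^{2k-1}$ in absolute value. If $h=h_1\delta^{1/(2k-1)}$ for a small constant $h_1$, then $\rho_0$ is well defined and $|\rho_0|\le\delta$. The numerator in \eqref{eq:r} now vanishes, so $\zeta=0$.

With $s=c_1t$, Lemma~\ref{l:pair} gives divergence at most $1/8$ and separation at least $ct\delta^{1/(2k-1)}$. When $m=0$ the divergence is zero, which completes the proof of Theorem~\ref{t:id}(b). Finally, $R(\delta)\le R(0)+t\delta^{1/(2k-1)}$, so the better of Steps 3 and 4 gives $cR(\delta)$.
\end{proof}

\subsection{Theorem~\ref{t:up} (Matching Upper Bound)}\label{p:up}

\begin{lemma}[Sampling Error]\label{l:noise}
There is a constant $C_0\ge1$ such that, throughout $\cM(1)$,
\[
W=\sup_\theta\frac{\|\hat A-A\|}{\eps}+\sup_\theta\frac{\|\hat V-V\|}{t}+\sup_\beta\frac{|\hat\tau_w(\beta)-\tau(\beta)|}{\eps}
\]
satisfies $\E W\le C_0$. Richness is not required.
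\end{lemma}

\begin{proof}
Let $U$ be a bounded function of a study observation, with values in a separable Hilbert space. Since $e^{\beta^\top X}=\langle\Phi(\beta),\Phi(X)\rangle$,
\[
\sup_\beta\|(\mathbb P_n-\E_P)[Ue^{\beta^\top X}]\|\le\sup_\beta\|\Phi(\beta)\|\cdot\|(\mathbb P_n-\E_P)[U\otimes\Phi(X)]\| .
\]
The right side has mean square at most $C/n$. The target and pilot averages do not depend on $\theta$, and have mean square errors at most $C/N$ and $C/m$. If $m=0$, then $t=1$ and $V$ is bounded. This controls the first two terms.

The statistic $\hat\tau_w(\beta)$ is a function of six averages of the form just considered. At their expectations, the two normalizers and the first stage are at least $c$, and the function equals $\tau(\beta)\in[-1,1]$. It is therefore uniformly Lipschitz within a constant distance of these expectations. Beyond that distance, clipping bounds the error by two. So the error is at most $C$ times the largest error of the six averages, which controls the third term.
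\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Let $J=\|A\|/\eps+\|V\|/t$, and let $K$ be the expression in parentheses in \eqref{eq:up}. If $J(\theta)\le w$, then \eqref{eq:s1} gives $\|\theta-\theta^*\|\le Cwt$. Substituting into \eqref{eq:s2} and \eqref{eq:s3},
\[
\|\beta-\beta^*\|\le Cw\min\{\eta+ht,\ \eta h^{-(2k-2)}\}\le CwK .
\]
Since $\tau(\cdot)$ is Lipschitz and $\eps\le K$,
\begin{equation}\label{eq:fin}
|\hat\tau_w(\beta)-\tau|\le C(w+W)K .
\end{equation}
We have $J(\theta^*)=0$, so $\hat J(\hat\theta)\le\hat J(\theta^*)\le W$ and $J(\hat\theta)\le2W$. Taking expectations in \eqref{eq:fin} proves \eqref{eq:up}.

By Markov's inequality, $W\le w_\omega$ with probability at least $1-\omega$. On that event, $\hat J(\theta^*)\le w_\omega$ and $|\hat\tau_w(\beta^*)-\tau|\le w_\omega\eps$, so $\tau\in\hat I$. On every sample, each $\theta$ used in forming $\hat I$ has $J(\theta)\le w_\omega+2W$. By \eqref{eq:fin}, the expected length is at most $CK/\omega$.

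When $\delta=0$, $K=L(h)$. In general, $\eta/t\le2$ gives $\eta\le2R(\delta)$, and a weighted geometric mean gives
\[
\min\{ht,\eta h^{-(2k-2)}\}\le(ht)^{\frac{2k-2}{2k-1}}\big(\eta h^{-(2k-2)}\big)^{\frac1{2k-1}}=R(\delta).
\]
Hence $K\le3R(\delta)$. Theorem~\ref{t:low} supplies the matching lower bounds.
\end{proof}

\section{Proofs in Section~\ref{s:prac}}\label{p:prac}

Lemma~\ref{l:noise}, inequality \eqref{eq:s1} and $J(\hat\theta)\le2W$ show that, with or without richness,
\begin{equation}\label{eq:crude}
\E|\hat\tau-\tau|\le Ct .
\end{equation}

\subsection{Proposition~\ref{t:itt} (Minimax Rate for the Target ITT)}\label{p:itt}

\begin{proof}
For the upper bound, multiply $\hat\tau$ by $\mathbb Q_m[\kappa_{\co}]$ clipped to $[0,1]$, or by zero if $m=0$, and use \eqref{eq:crude}.

For the lower bound, take $P_X=\nu$, $\pi_g=1/k$, $\beta^*=0$, $Y(0)=0$ and $Y(1)=1$. Compare $\gamma^*=0$ with the law that has $e^{\gamma_{\co}^*}=1-s$, $e^{\gamma_{\nt}^*}=1+s$ and, if $k=3$, $\gamma_{\at}^*=0$. Only the pilot has a different distribution, and the divergence is at most $Cms^2$. The values of $\tau_{\mathrm{ITT}}$ differ by $s/k$. Taking $s=c_1(m+1)^{-1/2}$ gives a lower bound of that order, and proves Theorem~\ref{t:id}(c) when $m=0$. The Bernoulli pair in Step 1 of \S\ref{p:low} gives $cn^{-1/2}$ for any $N$. Since $N\ge(m+1)/2$, the larger of the two bounds is at least $ct$.
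\end{proof}

\subsection{Proposition~\ref{t:coarse} (The Threshold $2k$ Is Sharp)}

\begin{proof}
The upper bound is \eqref{eq:crude}. By Step 1 of \S\ref{p:low}, we may assume $t=(m+1)^{-1/2}$. After relabeling coordinates, the support of $\nu_1$ lies in a set of $2k-1$ distinct points $z_0,\dots,z_{2k-2}\in[-1,1]$. We perturb the weights $b_g^\pm$ so that $r=1$ at these points.

For $\sigma>0$ and $j\le2k-2$, let $\psi_j(y)$ be $j!\sigma^{-j}$ times the divided difference of $x\mapsto e^{\sigma yx}$ at $z_0,\dots,z_j$. By the Hermite--Genocchi formula, $\psi_j(y)=y^j\E e^{\sigma yU_j}$ for a random variable $U_j\in[-1,1]$. Thus $\psi_j(y)\to y^j$ in $C^1[0,k]$ as $\sigma\to0$, and we use this limit at $\sigma=0$. Put $\psi_{2k-1}(y)=y^{2k-1}$. Consider the $2k$ linear equations in the unknowns $(p_g,q_g)$
\[
\sum_g\Big\{p_g\psi_j(g)+q_g\frac{\psi_j(g+s)-\psi_j(g)}s\Big\}=\mathbf 1\{j=2k-1\},\qquad0\le j\le2k-1,
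\]
where the quotient is read as a derivative at $s=0$.

At $\sigma=0$, the system is invertible for every $s\in[0,1/2]$, by uniqueness of Lagrange and Hermite interpolation. Its solution satisfies $q_g=b_g^+$ and $q_g-sp_g=b_g^-$. By continuity and compactness, we can fix $\sigma\in(0,1/2]$ such that, for all these $s$, the solution is bounded and
\[
\tilde b_g^+=q_g,\qquad\tilde b_g^-=q_g-sp_g
\]
are within a factor $1.1$ of $b_g^\pm$. Then $\chi_g=\tilde b_g^+/\tilde b_g^-$ satisfies $|\log\chi_g|\le\min(2,Cs)$.

For $s>0$, the first $2k-1$ equations say that the divided differences of
\[
x\mapsto\sum_g\big\{\tilde b_g^+e^{(g+s)\sigma x}-\tilde b_g^-e^{g\sigma x}\big\}
\]
at $z_0,\dots,z_j$ vanish for every $j\le2k-2$. The function therefore vanishes at each $z_j$. Apply Lemma~\ref{l:pair} with $\pi_g\propto\tilde b_g^-e^{g\sigma x_1}$, $u=s\sigma$, $\zeta=0$ and $s=c_1t$. The separation is at least $ct$. The divergence is at most $1/8$, and is zero if $m=0$.
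\end{proof}

\subsection{Proposition~\ref{t:link} (Lower Bound for Smooth Links)}

\begin{proof}
Constants may now depend on $F$. Step 1 of \S\ref{p:low} applies with constant $\pi_{\co}$, so assume $t=(m+1)^{-1/2}$. Since $F'$ is integrable, there are $z_-<0<z_+$ with $F'(z_\pm)<F'(0)/2$. We require $B\ge\max(|z_-|,z_+)$.

For $s\in(0,1/2]$, let $\phi_s=-\log(1-sF)$, so that $sF'\le\phi_s'\le2sF'$. The maximum of $\phi_s'$ over $[z_-,z_+]$ is then attained at an interior point $a$. There $\phi_s''(a)=0$ and $cs\le\phi_s'(a)\le Cs$. Also $|\phi_s'''|\le Cs$ on $[z_--1,z_++1]$. Set
\[
\pi_{\co}(x)=F(a+hx_1),\qquad u=h\phi_s'(a),\qquad\chi_{\nt}=e^{\phi_s(a)},\qquad\chi_{\co}=(1-s)\chi_{\nt}.
\]
By Taylor's theorem,
\[
\log r(x)=ux_1+\phi_s(a)-\phi_s(a+hx_1)=O(sh^3).
\]
Apply Lemma~\ref{l:pair} with $s=c_1t$ and $h=h_0(\eps/t)^{1/3}$, for small constants $c_1$ and $h_0$. The divergence is at most $1/8$, and the separation is at least $c\,t^{2/3}\eps^{1/3}$.
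\end{proof}

\section{Details for the Motivating Example}\label{p:ex}

Take $Y(1)=(1+X)/2$ and $Y(0)=(1-X)/2$. The target compliance probability is $2e^x/(1+2e^x)$ in Scenario A and $e^x/(2+e^x)$ in Scenario B. The stated T-CACEs are the means of $x$ on $[-1,1]$ under these weights, rounded to two decimals.

The observed data differ only through the study density of $X$. It is uniform in A and proportional to $1/r$ in B, where $r(x)=e^{x/3}(2+e^x)/(1+2e^x)$. The function $\log r$ is odd, and for $|x|\le1$,
\[
0\le(\log r)'(x)=\frac{4(\cosh x-1)}{3(5+4\cosh x)}\le\frac{x^2}{12}.
\]
Hence $|\log r(x)|\le|x|^3/36$. With $X$ uniform, the divergence of A from B for one study unit is
\[
\log\E\cosh\{\log r(X)\}\le\E\cosh(X^3/36)-1<5.6\times10^{-5}.
\]
For $n=1079$, Pinsker's inequality bounds the total variation distance by $0.174$. The power of a level-$0.05$ test is therefore below $0.23$.

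\end{document}
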